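# Sharp Spectral Bounds for EM with a Truncated E-Step in Markov-Switching VAR Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm for Markov-switching VAR models can be run with a truncated E-step, which infers the regime at time $t$ from the data up to time $t+s$. Li, Safikhani and Shojaie take $s\asymp\log T$ and leave the case $s=0$ open. For every $s$, the true parameter is a fixed point of the population update, and we determine which eigenvalues the Jacobian can have there. For ergodic regimes and coefficient matrices of norm below one, they lie in the disc with centre $1$ whose radius is Landau's constant $G_s\sim\pi^{-1}\log s$. When the number of regimes and the dimension are unrestricted, they are dense in this disc. The worst-case spectral radius is therefore exactly $1+G_s$, which grows with the look-ahead. Density holds among models with known zero transition probabilities on which exact EM contracts arbitrarily fast. It also holds among models with positive transition probabilities, without the claim about exact EM. We find the corresponding disc for every weighted average of finitely many lags. The examples lie outside the transition-matrix assumption of Li et al. Under that assumption and their signal-strength assumption, a look-ahead independent of $T$ gives local stability.

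**Keywords:** EM Algorithm; Fixed-Lag Smoothing; Missing Information; Landau's Constants.

## 1 Introduction

Many multivariate time series, from business-cycle indicators to EEG recordings, alternate between dynamical regimes that are not observed. Markov-switching vector autoregressive (VAR) models describe such data by letting a hidden finite Markov chain select the autoregressive parameters (Hamilton, 1989).

These models are usually fitted by the EM algorithm. The Jacobian of its update is the fraction of missing information, with eigenvalues in $[0,1]$ (Dempster et al., 1977). Finite-sample guarantees start from contraction of the population update, both for independent data (Balakrishnan et al., 2017) and for hidden Markov models (Yang et al., 2017).

The exact E-step conditions on the whole series. Finite look-ahead has been used in its place for online estimation (Krishnamurthy and Moore, 1993) and for particle methods (Olsson et al., 2008). Li, Safikhani and Shojaie (2022), hereafter LSS, use a look-ahead $s\asymp\log T$ to prove consistency of a regularized EM algorithm in high dimensions. Their Assumption 2 (signal strength) says that the exact population update contracts. Their Assumption 4, on the transition matrix, makes the truncation error exponentially small in $s$. They also observe that the truth remains a fixed point when $s=0$, and leave that filtered variant for future work.

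The fixed-point property holds for every $s$, so a short look-ahead creates no bias. One might then hope to drop Assumption 4, fix $s$, and rely on signal strength alone. There is a warning from linear system identification, where a recursion built on filtered quantities can fail to converge (Ljung et al., 1975). We know of no analogue of the interval $[0,1]$ for a truncated E-step.

In this work we find that analogue. The closure of the set of possible eigenvalues is the disc
$$
|z-1|\le G_s,\qquad G_s=\sum_{j=0}^s\binom{2j}{j}^2 16^{-j}.
$$
The number $G_s$ is Landau's (1913) sharp bound for partial sums of a bounded power series. Our upper bound holds for every sample size, dimension and number of regimes. The matching examples use many regimes and a large dimension. With known zeros in the transition matrix, they satisfy the signal-strength assumption with any prescribed constant. Thus exact EM can remove almost all of a small error in one step, while truncated EM multiplies some errors by about $\pi^{-1}\log s$ per step.

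The upper bound uses Fourier averaging, as in the study of triangular truncation (Kwapień and Pełczyński, 1970). The examples combine two known devices. One is the all-pass filter, familiar from nonfundamental VAR representations (Lippi and Reichlin, 1994). The other is a finite buffer whose state is independent of its past output, as in Burke (1956) and the carrier of Takahashi and Matsukidaira (1997). We show that a cascade of buffers can rotate the long-run response to a parameter change while hardly affecting the E-step. This turns a large singular value into an eigenvalue of any argument.

Section 2 defines the algorithms, Section 3 states the results, and Section 4 gives a six-regime example. Section 5 discusses their scope. Proofs are outlined in Appendix A and given in Appendices B–E.

**Notation.** We write $Y_a^b=(Y_a,\dots,Y_b)$. The Euclidean and spectral norms are $\|\cdot\|_2$, and $\|\cdot\|$ is the $L^2$ norm of a random variable or the corresponding operator norm. Expectations without a subscript are taken under the true parameter $\theta^*$. The Euclidean ball of radius $r$ about $\theta^*$ in the parameter space is $\mathcal B(r)$. Positive constants $C,c$ may change between lines.

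## 2 Truncated EM for Markov-Switching VAR Models

### 2.1 Markov-switching VAR model

Let $Z_t$ be a Markov chain on $\{1,\dots,K\}$ with transition matrix $P=(p_{ij})$, and let
$$
Y_t=B_{Z_t}^\top Y_{t-1}+\sigma_{Z_t}\epsilon_t ,
$$
where the $\epsilon_t$ are i.i.d. $N(0,I_d)$ and independent of the chain. We call the model *regular* if $P$ is irreducible and aperiodic, all $\sigma_j>0$, and all $\|B_j\|_2<1$. The last condition is Assumption 1 of LSS. We observe $Y_0^T$ from the stationary process, which has all moments (LSS, Lemma 3.1).

The parameter $\theta$ consists of all entries of the $B_j$, all $\sigma_j$, and all nonzero $p_{ij}$. Zero transition probabilities are held at zero, a constraint that EM preserves. Thus $\theta$ ranges over an open subset of an affine space, whose space of directions we call $V$. The conditional law of $Z_0$ given $Y_0$ is held at its true value. Up to a constant, the complete-data log-likelihood increments are
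$$
\ell_t(\theta)=\log p_{Z_{t-1}Z_t}-d\log\sigma_{Z_t}-\frac{\|Y_t-B_{Z_t}^\top Y_{t-1}\|_2^2}{2\sigma_{Z_t}^2}.
$$

### 2.2 A truncated EM algorithm

Put $\mathcal F_u=\sigma(Y_0^{u\wedge T})$. Let $h_t$ list the sufficient statistics: the indicators $1\{Z_{t-1}=i,Z_t=j\}$, and the products of $1\{Z_t=j\}$ with $Y_{t-1}Y_{t-1}^\top$, $Y_{t-1}Y_t^\top$ and $\|Y_t\|_2^2$. The M-step applies a map $\Gamma$ to their average, using normalized counts and weighted least squares. This map is smooth near $Eh_t$, and $\Gamma(Eh_t)=\theta^*$.

A *lag profile* is a probability vector $w=(w_0,\dots,w_s)$. Define
$$
\bar h(\theta)=\frac1T\sum_{t=1}^T\sum_{k=0}^s w_k\,E_\theta[h_t\mid\mathcal F_{t+k}],
\qquad
\widehat M_w(\theta)=\Gamma(\bar h(\theta)),
\qquad
M_w(\theta)=\Gamma(E\bar h(\theta)).
$$
These are the unpenalized sample update and the population update. Let $J_w=\nabla M_w(\theta^*)$. The subscript $s$ denotes the profile with $w_s=1$. The subscript $\infty$ denotes exact EM, which conditions on $\mathcal F_T$. All these objects depend on $T$.

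LSS also truncate the past, using $E_\theta[h_t\mid Z_{t-s'}=1,Y_{t-s'}^{t+k}]$ for $t>s'$. We call $s'$ the *look-back*. Their main algorithm has $s=s'\asymp\log T$, and their approximate filtered variant has $s=0$ and $s'\asymp\log T$.

## 3 Theoretical Results

### 3.1 The Jacobian of the population update

For $v\in V$, define the complete-data score and its truncated estimate by
$$
S_t(v)=v^\top\nabla\ell_t(\theta^*),\qquad
S(v)=\sum_{t=1}^TS_t(v),\qquad
\widehat S(v)=\sum_{t=1}^T\sum_kw_k\,E[S_t(v)\mid\mathcal F_{t+k}].
$$
Give $V$ the inner product $\langle v,v'\rangle=E[S_t(v)S_t(v')]$. We write $|\cdot|$ for its norm and operator norm.

**Lemma 3.1 (Jacobian).** *In a regular model, $M_w(\theta^*)=M_\infty(\theta^*)=\theta^*$, and*
$$
\langle v,(I-J_w)v'\rangle=\frac1T E[\widehat S(v)S(v')],
\qquad
\langle v,J_\infty v'\rangle=\frac1T E\operatorname{Cov}(S(v),S(v')\mid\mathcal F_T).
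\tag{1}
$$

The second identity is the missing-information principle. It shows that $J_\infty$ is self-adjoint with spectrum in $[0,1]$. The first bilinear form need not be symmetric or positive.

### 3.2 The set of possible eigenvalues

Let $\bar w_j=\sum_{k\ge j}w_k$, and define
$$
R(w)=\sup\Big\{\Big|\sum_{j=0}^s\bar w_jc_j\Big|:\ \Big|\sum_{j\ge0}c_jz^j\Big|\le1\text{ for all }|z|<1\Big\}.
$$
Constant functions give $R(w)\ge1$. Landau's theorem states that $R(w)=G_s$ when $w_s=1$. The first values are $G_0=1$, $G_1=5/4$ and $G_2=89/64$.

**Theorem 3.2 (Upper bound).** *For every regular model, every $T$ and every lag profile, $|I-J_w|\le R(w)$. In particular, each eigenvalue $z$ of $J_w$ satisfies $|z-1|\le R(w)$.*

Our main result shows that no part of this disc can be removed.

**Theorem 3.3 (Sharpness).** *Fix a lag profile $w$, a complex number $z$ with $|z-1|\le R(w)$, and $\varepsilon,\kappa>0$. There are a regular model and a radius $r>0$ such that, for all sufficiently large $T$:*

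*(a) $J_w$ has an eigenvalue within $\varepsilon$ of $z$;*

*(b) $\|\nabla M_\infty(\theta)\|_2\le\kappa$ for all $\theta\in\mathcal B(r)$.*

*The model has $\sigma_j=1$ and distinct matrices $B_j$. Each $B_j$ has norm at most $1/2$ and at most one nonzero entry per row and column. The transition matrix has zeros. There is also a model of this form, with all $p_{ij}>0$, for which (a) holds.*

Part (b) is Assumption 2 of LSS on our parameter space. Together, the theorems show that the supremum of the spectral radius of $J_s$ is $1+G_s$, however small $\kappa$ is required to be.

Two natural repairs do not restore stability. Averaging uniformly over the lags $0,\dots,s$ gives $R(w)=1$, by positivity of the Fejér kernel. This removes the logarithmic growth but leaves the disc $|z-1|\le1$. Damping the update to $\theta+\gamma\{M_w(\theta)-\theta\}$ leaves an eigenvalue with real part above one outside the unit circle for every $\gamma>0$.

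The expansion rate carries over to the sample algorithm.

**Corollary 3.4 (Rate of escape).** *Fix $w$, $\kappa>0$ and $1<\alpha<1+R(w)$. There are a regular model with zero transition probabilities and constants $r,C$ such that Theorem 3.3(b) holds for large $T$, and the following holds with probability tending to one. For every $\tau\ge1$, at most a fraction $C\alpha^{-\tau}$ of the volume of $\mathcal B(r)$ stays in $\mathcal B(r)$ during $\tau$ iterations of $\widehat M_w$. The same is true with any look-back $s'\to\infty$.*

### 3.3 Stability under uniform forgetting

Assumption 4 of LSS requires a certain function $\Xi(P)$ to be at most $\phi<1$. We use only one consequence, established in the proof of their Lemma 3.3. Given the observations, each one-step backward kernel of the regime chain has rows within total variation distance $\phi$ of one another. That is, its Dobrushin coefficient is at most $\phi$.

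**Proposition 3.5.** *If a regular model satisfies Assumptions 2 and 4 of LSS with constants $\kappa,\phi<1$, then*
$$
|J_s|\le\kappa+\frac{\phi^{s/2}}{1-\sqrt\phi}.
$$

Thus a look-ahead depending only on $(\kappa,\phi)$ makes $\theta^*$ locally attracting for $M_s$. By Theorem 3.3, no look-ahead depending only on $\kappa$ does.

## 4 An Example with Six Regimes

The mechanism is easiest to see for $s=0$. Let $\zeta_t$ be independent fair signs, and let $x_t\in\{1,\dots,N\}$ start from the uniform law. Set
$$
(x_t,X_t)=
\begin{cases}
(x_{t-1}+\zeta_t,\ \zeta_t),&1\le x_{t-1}+\zeta_t\le N,\\
(x_{t-1},\ -\zeta_t),&\text{otherwise.}
\end{cases}
$$
The regime is $Z_t=(x_t,X_t)$. Suppose for now that the data reveal exactly $X_t$. A run of $N$ equal outputs identifies the state preceding it, and the recursion can then be inverted. So the future determines the regime.

The past says much less. The map $(x_{t-1},\zeta_t)\mapsto(x_t,X_t)$ is a bijection, so $x_t$ is uniform and independent of $X_0^t$. Hence
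$$
E[\zeta_t\mid X_0^t]=(1-2/N)X_t .
$$
On the other hand, $X_t=-\zeta_t+2(x_t-x_{t-1})$. Let $v$ be the direction that biases the signs, so that $S_t(v)=\zeta_t$. Summing over $t$ gives
$$
\widehat S(v)=-(1-2/N)S(v)+O(1).
$$
The filter reads a positive output as evidence of a positive input, yet more positive inputs produce fewer positive outputs in the long run. By (1), the limiting Jacobian has the eigenvalue $2-2/N$.

Proposition A.2 transfers this calculation to a VAR whose coefficients and variances are also estimated. With $N=3$ there are six regimes and an eigenvalue arbitrarily close to $4/3$. As $N\to\infty$, the eigenvalue approaches the extreme value $1+G_0=2$.

## 5 Discussion

Truncating the E-step replaces the interval $[0,1]$ by a disc centred at $1$. For the theory of LSS, this separates what can be improved from what cannot. Under their assumptions, local stability needs only a constant look-ahead. For a fixed look-ahead, signal strength cannot replace their assumption on the transition matrix.

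The examples do not contradict their consistency theorem, because they lie outside Assumption 4. Several of our regimes have nearly equal coefficients and are distinguished by what follows them. Exact EM uses this information, and a short look-ahead misreads it.

We have not bounded the number of regimes needed to approach $1+G_s$ for $s\ge1$. We also do not settle whether the filtered variant is stable under all the assumptions of LSS together, since Proposition 3.5 gives nothing at $s=0$.

# Appendix

## A Proof outline

We first construct a model with discrete observations and then embed it in a VAR.

A *labelled chain* is a stationary, irreducible, aperiodic finite chain $Z_t$, observed through labels $X_t=\chi(Z_t)$. It is *decodable* if, for each $m$, some function of $X_t^{t+m}$ equals $Z_t$ with probability at least $1-Ce^{-cm}$. Let $V_0$ be the space of directions of its nonzero transition probabilities. Define $S$ and $\widehat S$ as before, with labels in place of $Y$. Define $A_T$ on $V_0$ by
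$$
\langle v,A_Tv'\rangle=T^{-1}E[\widehat S(v)S(v')].
$$

**Proposition A.1.** *If $|\lambda|\le R(w)$ and $\varepsilon>0$, there is a decodable labelled chain for which $A=\lim_TA_T$ exists and has an eigenvalue within $\varepsilon$ of $\lambda$.*

Take a labelled chain with transition matrix $P$ and stationary law $\pi$. Choose an injective map $b$ from the labels to $(0,1/4)$. For a large integer $q$, put $b_j=b(\chi(j))+j/q$. With $\epsilon_t=(\epsilon_t',\epsilon_t'')$, define $Y_t=(U_t,U_t')\in\mathbb R^q\times\mathbb R^q$ by
$$
U_t=\epsilon_t',\qquad U_t'=b_{Z_t}U_{t-1}+\epsilon_t''.
\tag{2}
$$
For large $q$, the coefficients have the form required in Theorem 3.3. We run (2) either with $P$ or with the positive matrix $P_q=(1-q^{-1})P+q^{-1}\mathbf 1\pi^\top$. Both have stationary law $\pi$.

**Proposition A.2.** *Suppose the chain is decodable and $A=\lim_TA_T$ has the eigenvalue $\lambda$. Fix $\varepsilon>0$. For all large $q$, and then all large $T$, the Jacobian $J_w$ of (2) has an eigenvalue within $\varepsilon$ of $1-\lambda$. This holds with either $P$ or $P_q$. With $P$, also $\|J_\infty\|_2\le\varepsilon$.*

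A smoothness bound uniform in $T$ then extends these statements from $\theta^*$ to a ball.

## B Proofs of Lemma 3.1, Theorem 3.2 and Proposition 3.5

**Proof of Lemma 3.1.** The tower property gives $E\bar h(\theta^*)=Eh_t$, so $\theta^*$ is fixed. For $t\le u\le T$, Bayes' formula gives
$$
\nabla_\theta E_\theta[h_t\mid\mathcal F_u]
=\sum_{u'\le u}\operatorname{Cov}_\theta(h_t,\nabla\ell_{u'}(\theta)\mid\mathcal F_u).
\tag{3}
$$
Locally in $\theta$ this is bounded by a polynomial in the data, so we may differentiate under $E$. The M-step satisfies
$$
\sum_{t,k}w_k\,E\,E_\theta\big[v^\top\nabla\ell_t(M_w(\theta))\mid\mathcal F_{t+k}\big]=0 .
$$
Differentiate at $\theta^*$ in the direction $v'$, and use the information identity:
$$
T\langle v,J_wv'\rangle
=\sum_{t,k}w_k\,E\operatorname{Cov}\Big(S_t(v),\sum_{u\le(t+k)\wedge T}S_u(v')\,\Big|\,\mathcal F_{t+k}\Big).
$$
The scores are martingale differences for the complete data. Each expected covariance therefore equals $\langle v,v'\rangle-E[E\{S_t(v)\mid\mathcal F_{t+k}\}S(v')]$. This proves the first identity, and taking $k=T$ gives the second. ∎

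**Proof of Theorem 3.2.** The operators $\Delta_u=E[\,\cdot\mid\mathcal F_u]-E[\,\cdot\mid\mathcal F_{u-1}]$ are mutually orthogonal projections. Since $E[S_t(v)\mid\mathcal F_{t-1}]=0$, we have $\Delta_uS_t(v)=0$ for $u<t$, and
$$
\widehat S(v)=\sum_{1\le t\le u\le T}\bar w_{u-t}\,\Delta_uS_t(v).
\tag{4}
$$
By the Hahn–Banach and Riesz representation theorems, there is a complex measure $\nu$ on the unit circle, of total variation at most $R(w)$, with $\int z^jd\nu=\bar w_j$ for all $j\ge0$. Hence
$$
\widehat S(v)=\int\Big(\sum_uz^u\Delta_u\Big)\Big(\sum_tz^{-t}S_t(v)\Big)\,d\nu(z).
$$
The first factor is a contraction on complex $L^2$. The second has norm $\sqrt T|v|$, by orthogonality of the scores. So $\|\widehat S(v)\|\le R(w)\sqrt T|v|$. Now apply the Cauchy–Schwarz inequality to (1). ∎

**Proof of Proposition 3.5.** A stochastic kernel with Dobrushin coefficient $\delta$ multiplies variances by at most $\delta$. Indeed, its composition with its adjoint has coefficient at most $\delta$, which bounds the eigenvalues of that composition on centred functions.

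For $u\ge t$, the variable $Y_{u+1}$ is independent of $S_t(v)$ given $(\mathcal F_u,Z_u)$. Applying the preceding fact to the conditional kernel from $Z_u$ to $Z_t$ gives
$$
\|\Delta_{u+1}S_t(v)\|^2
\le E\operatorname{Var}\big(E[S_t(v)\mid\mathcal F_u,Z_u]\,\big|\,\mathcal F_u\big)
\le\phi^{u-t}|v|^2 .
$$
By (4), $E[S(v)\mid\mathcal F_T]-\widehat S(v)=\sum_{j>s}\sum_t\Delta_{t+j}S_t(v)$. For each $j$, the terms of the inner sum are orthogonal. Thus (1) gives $|J_s-J_\infty|\le\sum_{j>s}\phi^{(j-1)/2}$. Finally, $J_\infty$ is self-adjoint, so $|J_\infty|$ is its spectral radius, which is at most $\|J_\infty\|_2\le\kappa$. ∎

## C Proof of Proposition A.1

It suffices to treat $\lambda=\varrho e^{i\vartheta}$ with $0<\varrho<R(w)$.

**Step I: an E-step with large singular values.** Choose a power series $f=\sum c_jz^j$, bounded by one, with $\gamma=\sum_j\bar w_jc_j>\varrho$. Averaging $f(z)$ with $\overline{f(\bar z)}$ makes its coefficients real. Terminating the Schur algorithm (Schur, 1917) gives a finite Blaschke product with real coefficients and the same $c_0,\dots,c_s$. So we may assume that $|f|=1$ on the unit circle.

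Let $\eta_a$, $a\in\mathbb Z$, be i.i.d. standard normal, and put $W_a=\sum_{j\ge0}c_j\eta_{a-j}$. The $W_a$ are also i.i.d. standard normal. For $a\ge1$,
$$
\sum_kw_kE[\eta_a\mid W_1^{a+k}]=\sum_{j=0}^s\bar w_jc_jW_{a+j}.
$$
The sum of these variables over an interval $I$ has squared norm at least $(|I|-s)\gamma^2$. Choose $n$ and two intervals $I_1,I_2\subset[1,n-s]$, more than $s$ apart, with $(|I_i|-s)\gamma^2>|I_i|\varrho^2$. The two resulting sums are orthogonal.

Let $[\,\cdot\,]$ be an odd rounding function with finitely many values, and let $\varsigma_a$ be independent fair signs. Form the word
$$
\omega=(\omega_1,\dots,\omega_n),\qquad\omega_a=([\eta_a],[W_a],\varsigma_a).
$$
Its law $\mu$ has finite support $\Omega$ and is invariant under negation. Let $\mathcal H$ be the centred functions in $L^2(\mu)$, and let $\mathcal H_-$ be the odd ones. Let $\mathcal O_a$ be generated by the middle coordinates of $\omega_1^{a\wedge n}$. Define
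$$
D_a=E[\,\cdot\mid\omega_1^a]-E[\,\cdot\mid\omega_1^{a-1}],
\qquad
\mathcal Cv=\sum_{a=1}^n\sum_kw_kE[D_av\mid\mathcal O_{a+k}].
$$
The operator $\mathcal C$ preserves $\mathcal H_-$ and annihilates $\varsigma_1$ and $\varsigma_2$. Also $D_a[\eta_{a'}]=1\{a=a'\}[\eta_a]$. As the rounding is refined, the functions $\sum_{a\in I_i}[\eta_a]$ and their images converge in $L^2$ to the Gaussian sums above. For a fine rounding, therefore, $\mathcal C$ has on $\mathcal H_-$ two singular values above $\varrho$ and two below $\varrho$.

This property survives a small symmetric perturbation of $\mu$ on $\Omega$. Choose one such that
$$
\pi^{-1}\arctan\sqrt{\mu(\omega')/\mu(\omega)}\notin\mathbb Q
\quad\text{whenever }\omega'\ne\pm\omega .
\tag{5}
$$

**Step II: from singular values to an eigenvalue.** Pair each of the two large right singular vectors with one of the two small ones. In each of the resulting planes, choose a unit vector $v_i$ with $\|\mathcal Cv_i\|=\varrho$. Both $(v_1,v_2)$ and $(u_1,u_2)=(\mathcal Cv_1,\mathcal Cv_2)/\varrho$ are orthonormal pairs. Let $O_0$ be an orthogonal map of $\mathcal H_-$ that sends $(u_1,u_2)$ to the pair $(v_1,v_2)$ rotated by $\vartheta$. Then $\mathcal CO_0$ has the eigenvalues $\varrho e^{\pm i\vartheta}$.

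For a nonzero odd function $\xi:\Omega\to\{-1,0,1\}$, define the reflection
$$
O_\xi v=v-2\frac{E[v\xi]}{E[\xi^2]}\,\xi .
$$
Put $\xi_\omega=1_{\{\omega\}}-1_{\{-\omega\}}$. Taking one $\omega$ from each pair $\pm\omega$ gives an orthogonal basis of $\mathcal H_-$. The reflections along $\xi_\omega$ and $\xi_\omega+\xi_{\omega'}$ compose to a rotation of their coordinate plane, which has infinite order by (5). Coordinate rotations and one reflection generate the orthogonal group. Hence finite products of the $O_\xi$ are dense in the orthogonal group of $\mathcal H_-$.

Choose $O=O_{\xi_1}\cdots O_{\xi_L}$ so that $\mathcal CO$ has an eigenvalue within $\varepsilon/2$ of $\lambda$. Everything chosen so far is now fixed.

**Step III: buffers that implement the reflections.** A buffer for $\xi$ has a state $x\in\{1,\dots,N\}$, where $N\ge2$, and receives a word $\zeta\in\Omega$. If $x+\xi(\zeta)$ is in range, it moves to $x'=x+\xi(\zeta)$ and outputs $\omega=\zeta$. Otherwise it is *blocked*: it stays at $x'=x$ and outputs $\omega=-\zeta$.

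The map $(x,\zeta)\mapsto(x',\omega)$ is a bijection. Its inverse gives $(x'-\xi(\omega),\omega)$ if that state is in range, and $(x',-\omega)$ otherwise. It preserves the product of the uniform law and $\mu$.

Connect buffers for $\xi_1,\dots,\xi_L$ in series. This again gives a measure-preserving bijection, now with states in $\{1,\dots,N\}^L$. Start from a uniform state $x_0$ and feed in i.i.d. words $\zeta^l\sim\mu$. Write $x_l$ and $\omega^l$ for the successive states and outputs. By induction,
$$
\omega^1,\dots,\omega^l\text{ are i.i.d. with law }\mu,\text{ and }x_l\text{ is uniform and independent of them.}
\tag{6}
$$
In the same way, the input sequence of each buffer is i.i.d. and independent of that buffer's initial state.

Consider one buffer. For $v\in\mathcal H$, let $v_-$ be its odd part and put $c=E[v\xi]/E[\xi^2]$. Checking the two cases gives
$$
v(\omega)=(O_\xi v)(\zeta)+2c(x'-x)-2(v_--c\xi)(\zeta)\,1\{\text{blocked}\}.
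$$
The middle term telescopes over time. The last term is a martingale difference, since
$$
E[(v_--c\xi)1\{\xi=\pm1\}]=\pm\tfrac12E[(v_--c\xi)\xi]=0.
$$
Its variance is at most $C\|v\|^2/N$. Apply this identity to each buffer, starting with the last. With $C$ independent of $N$, we obtain
$$
\limsup_{M\to\infty}M^{-1/2}\Big\|\sum_{l=1}^M\{v(\omega^l)-(Ov)(\zeta^l)\}\Big\|
\le\frac{C\|v\|}{\sqrt N}.
\tag{7}
$$

We also need an output string that identifies the state preceding it. When buffer $i$ is run backwards, $N$ consecutive outputs with $\xi_i=1$ send every state to $1$. Each buffer has i.i.d. outputs. So there is a finite realization containing such runs for buffers $1,\dots,L$, in that order and on disjoint time intervals. Call its output string $\mathbf u$ and its initial state $x^*$.

Run the cascade backwards along $\mathbf u$ from any terminal state. The last buffer merges with this realization at its run, after which its reconstructed inputs are correct. The preceding buffer then merges at its own run, and so on. Thus $\mathbf u$ forces the initial state to be $x^*$.

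**Step IV: the labelled chain.** Spread each move $(x,\zeta)\mapsto(x',\omega)$ over a cycle with positions $a=0,\dots,n+s+1$. For one fixed output word, add a further position $n+s+2$. The regime at position $a$ is
$$
(a,x,\omega_1^a)\quad\text{if }a<n,
\qquad
(a,x,\omega,x')\quad\text{if }a\ge n.
$$
Its label shows $a$. It also shows the middle coordinate of $\omega_a$ when $1\le a\le n$, and all of $\omega$ when $a>n+s$. Keep only regimes of positive probability. They form a Markov chain whose only random transitions are those into positions $1,\dots,n$.

Every pair of a terminal state and an output string has positive probability. Hence $x^*$ leads to every state, with output $\mathbf u$. All states are recurrent because the uniform law is stationary, so the chain is irreducible. For any word $\omega$, it can return from $x^*$ to $x^*$ with output $\mathbf u\omega$. Two such returns have lengths differing by one, so the chain is aperiodic.

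The labels from time $t$ onwards reveal the current position and the current and later output words. By (6), $\mathbf u$ occurs within $m$ time steps except with probability $Ce^{-cm}$. Running backwards from that occurrence recovers $Z_t$. So the chain is decodable.

In the stationary version, the initial partial cycle is weighted by its length. That length depends only on its output, so the state ending the cycle is still uniform and independent of its labels.

**Step V: the limiting operator.** Let $\mathcal G=\{g(x,\zeta):E[g\mid x]=0\}$. For $v\in V_0$, let $g_v$ be the sum of $S_t(v)$ over a cycle. The map $v\mapsto g_v$ is a bijection onto $\mathcal G$. Indeed, the regime records the history of the cycle, so the score at position $a$ is the martingale difference $\widetilde D_ag_v$ for that history. If $\bar n$ is the mean cycle length, then $\langle v,v'\rangle=E[g_vg_{v'}]/\bar n$.

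By (6), the current pair $(x,\zeta)$ is independent of the labels of earlier cycles. A look-ahead from positions $1,\dots,n$ ends by position $n+s$. Each complete cycle therefore contributes $(\widetilde{\mathcal C}g_v)(\omega)$ to $\widehat S(v)$, where
$$
\widetilde{\mathcal C}g=\sum_{a=1}^n\sum_kw_kE[\widetilde D_ag\mid\mathcal O_{a+k}]\in\mathcal H .
$$
Define $\Pi:\mathcal H\to\mathcal G$ by
$$
E[(\Pi v)g]=\lim_{M\to\infty}\frac1M E\Big[\sum_{l\le M}v(\omega^l)\sum_{l\le M}g(x_{l-1},\zeta^l)\Big].
$$
The limit exists because the chain is finite and irreducible.

Each of the two sums is a martingale with bounded increments, the first for the outputs and the second for the full history. The number of cycles begun by time $T$ is a stopping time for both, and equals $T/\bar n+o(T)$ in $L^1$. Replacing it by $\lfloor T/\bar n\rfloor$ changes each sum by $o(\sqrt T)$ in $L^2$. Hence $A=\lim A_T$ exists, and
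$$
\langle v,Av'\rangle=E[(\Pi\widetilde{\mathcal C}g_v)g_{v'}]/\bar n.
$$
Thus $A$ is the adjoint of $\Pi\widetilde{\mathcal C}$. Its nonzero eigenvalues are those of $\widetilde{\mathcal C}\Pi$, which acts on the fixed space $\mathcal H$.

Finally, let $N\to\infty$. By (7), $\|\Pi v-(Ov)(\zeta)\|\to0$, and $\|\widetilde{\mathcal C}\|\le n$. Take $g=v(\zeta)$ with $v\in\mathcal H$. If no coordinate of $x$ is $1$ or $N$, then $\omega=\zeta$ and $\widetilde D_ag=(D_av)(\omega)$. The remaining event has probability at most $2L/N$, and both sides are bounded. So $\widetilde{\mathcal C}g\to\mathcal Cv$.

It follows that $\widetilde{\mathcal C}\Pi\to\mathcal CO$. We may assume $\varepsilon<\varrho$, so that the eigenvalue in question is nonzero. Continuity of eigenvalues completes the proof. ∎

## D Proof of Proposition A.2

Constants here do not depend on $q$, $m$ or $T$. Both transition matrices mix geometrically, uniformly in $q$. Hence functions of $(Z_u,\epsilon_u)_{u\le t}$ and of $(Z_u,\epsilon_u)_{u\ge t+j}$ have correlation at most $Ce^{-cj}$ in absolute value.

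**Step I: decoding.** In model (2), the statistic $U_{t-1}^\top U_t'/\|U_{t-1}\|_2^2$ equals $b_{Z_t}$ plus a standard normal variable divided by $\|U_{t-1}\|_2$. Rounding it recovers $X_t$ except with probability $Ce^{-cq}$. For $m\ge1$, decodability then gives a function $\widetilde Z_t$ of $Y_{t-1}^{t+m}$ with
$$
\delta:=\Pr(\widetilde Z_t\ne Z_t)\le Ce^{-cm}+Cme^{-cq}.
\tag{8}
$$
With $P_q$, a coupling adds $m/q$ to this bound.

Let $\widetilde S_t(v)$ be the score with $\widetilde Z$ in place of $Z$, its transition term being zero for forbidden pairs. It is a function of $Y_{t-2}^{t+m}$. The error $e_t(v)=S_t(v)-\widetilde S_t(v)$ depends on $(Z_u,\epsilon_u)_{t-3\le u\le t+m}$. It vanishes outside an event of probability at most $2\delta$. By mixing, for any set $I$ of at most $T$ indices,
$$
\operatorname{Var}\Big(\sum_{t\in I}e_t(v)\Big)\le CTm\|e_t(v)\|^2 .
\tag{9}
$$

**Step II: exact EM.** Use the matrix $P$. The sum $\sum_{t=2}^{T-m}\widetilde S_t(v)$ is $\mathcal F_T$-measurable. So (1) and (9) give
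$$
\langle v,J_\infty v\rangle\le Cm\|e_t(v)\|^2+Cm|v|^2/T .
$$
The complete-data information is block diagonal. Its blocks come from $\pi_i/p_{ij}$, from $2d\pi_j$, and from $E[1\{Z_t=j\}Y_{t-1}Y_{t-1}^\top]$, which lies between $\pi_jI$ and $2\pi_jI$. Hence $c\|v\|_2\le|v|\le C\sqrt q\|v\|_2$.

For $|v|=1$, the fourth moment of $e_t(v)$ is at most $Cq^C$. By Cauchy–Schwarz, $\|e_t(v)\|^2\le Cq^C\sqrt\delta$. Take $m=q$. Since $J_\infty$ is self-adjoint and positive semidefinite,
$$
\limsup_T\|J_\infty\|_2\le Cq^Ce^{-cq}.
$$

**Step III: localization.** Now use either matrix and leave $m$ free. Fix $v'\in V_0$ and $k\le s$, and let $v\in V$ satisfy $|v|=1$. All bounds below are uniform in $v$. The scores $S_u(v')$ are bounded, so $\|e_u(v')\|\le C\sqrt\delta$.

Put $F_t=E[S_t(v)\mid\mathcal F_{t+k}]$. Then $\|F_t\|\le1$ and $E[F_t\mid\mathcal F_{t-1}]=0$. Terms more than $k$ apart are orthogonal, so every sum of distinct $F_t$ has norm at most $C\sqrt T$.

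Consider $\sum_{t,u}E[F_tS_u(v')]$. Terms with $u>t+k$ vanish, and those with $u=1$ total $O(\sqrt T)$. For $2\le u<t-m$, the variable $\widetilde S_u(v')$ is $\mathcal F_{t-1}$-measurable. These terms therefore total
$$
\operatorname{Cov}\Big(\sum_tF_t,\sum_{u=2}^Te_u(v')\Big)
-\sum_t\sum_{u=2\vee(t-m)}^T\operatorname{Cov}(F_t,e_u(v')).
$$
By (9) and mixing, this is at most $CTm\sqrt\delta$ in absolute value.

For $m+2\le t\le T-s$, the remaining terms equal $E[S_t(v)E(\Sigma_t\mid\mathcal F_{t+k})]$, where $\Sigma_t=\sum_{u=t-m}^{t+k}S_u(v')$. Set
$$
H_{t,k}=E(\Sigma_t\mid\mathcal F_{t+k},Z_{t-m-1})
=E(\Sigma_t\mid Z_{t-m-1},Y_{t-m-1}^{t+k}).
$$
This function is bounded by $Cm$. Substituting $\widetilde Z_{t-m-1}$ makes it $\mathcal F_{t+k}$-measurable and changes it with probability at most $\delta$. Hence $\|H_{t,k}-E(\Sigma_t\mid\mathcal F_{t+k})\|\le Cm\sqrt\delta$. The last expression for $H_{t,k}$ is stationary in $t$, so
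$$
\limsup_T\Big|\langle v,(I-J_w)v'\rangle-\sum_kw_kE[S_0(v)H_{0,k}]\Big|\le Cm\sqrt\delta .
\tag{10}
$$
The same argument applies to the labelled chain. There $I-J_w$ is replaced by $A_T$, and $H_{0,k}$ by $H_k^\circ=E(\Sigma_0\mid Z_{-m-1},X_{-m}^k)$. Set $H_k^\circ=0$ on impossible arguments.

**Step IV: large dimension.** Fix $m$ and let $q\to\infty$. Given $Z_{-m-1}$ and the data, the weight of a path $z_{-m}^k$ is proportional to its prior probability times
$$
\prod_{u=-m}^k\exp\Big\{(b_{z_u}-b_{Z_u})U_{u-1}^\top\epsilon_u''-\tfrac12(b_{z_u}-b_{Z_u})^2\|U_{u-1}\|_2^2\Big\}.
$$
Each factor differs from $1\{\chi(z_u)=X_u\}$ by $o_P(1)$. With probability tending to one, the true path is allowed by $P$, so the normalizing constant is bounded below. Bounded convergence gives $\|H_{0,k}-H_k^\circ\|\to0$.

The variable $H_k^\circ$ depends only on $Z$, and the scores for $B_j$ and $\sigma_j$ have mean zero given $Z$. Writing $v_{ij}$ for the transition coordinates of $v$, we get
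$$
E[S_0(v)H_k^\circ]=\sum_{i,j}\pi_iv_{ij}E[H_k^\circ\mid Z_{-1}=i,Z_0=j].
$$
Since $|v|=1$, these coordinates are bounded, and $v_{ij}=O(q^{-1/2})$ wherever $P$ vanishes. Let $v_0$ be the Euclidean projection of $v$ on $V_0$. The last display is within $o(1)$ of its value for $v_0$ in the labelled chain. Likewise, $\langle v,Av'\rangle$ is within $o(1)$ of $\langle v_0,Av'\rangle$ computed in that chain.

Compare the two versions of (10), take the supremum over $v$, and let $m\to\infty$ using (8). This gives
$$
\lim_{q\to\infty}\limsup_{T\to\infty}|(I-J_w)v'-Av'|=0\qquad(v'\in V_0).
\tag{11}
$$

**Step V: an exact eigenvalue.** Applying the same orthogonal matrix to $U_t$ and $U_t'$ preserves the law of the data. The induced action on parameters commutes with $M_w$. So $J_w$ preserves the space $V_1\supset V_0$ of invariant directions. In $V_1$, each coefficient perturbation is a $2\times2$ matrix tensored with $I_q$. The dimension of $V_1$ therefore does not depend on $q$.

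On the complexification of $V_1$, the operator $I-J_w-\lambda I$ has norm at most $R(w)+|\lambda|$, by Theorem 3.2. Applying (11) to an eigenvector of $A$ shows that its smallest singular value tends to zero. So does its determinant, and hence so does its eigenvalue of smallest modulus. ∎

## E Proofs of Theorem 3.3 and Corollary 3.4

The next lemma uses forgetting along favourable stretches of data, a standard argument; see Lember (2009).

**Lemma E.1 (Uniform smoothness).** *Fix a model of the form (2). There are $r_0,C>0$ such that the second derivatives of $M_w$ and $M_\infty$ are bounded by $C$ on $\mathcal B(r_0)$ for all $T$. With probability tending to one, the same holds for $\widehat M_w$. Moreover, $\nabla\widehat M_w(\theta^*)-J_w\to0$ in probability. The sample statements also hold with a look-back $s'\to\infty$.*

**Proof.** Choose $g$ such that the $g$-step transition matrix is positive, and restrict $\theta$ to a small closed ball. Call $u$ *good* if $\|\epsilon_{u'}\|_2\le1$ for $u-1\le u'\le u+g$. Then $Y_u^{u+g}$ is bounded.

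Given data extending to at least $u+g$, the regimes form a Markov chain under $\theta$. Its kernel from $u$ to $u+g$ is proportional to $\Lambda(i,j)\beta(j)$. Here $\Lambda$ sums the transition and observation weights over this stretch, and $\beta$ is the likelihood of the later data. If $u$ is good, then $c\le\Lambda\le C$. The kernel then has Dobrushin coefficient at most $1-c'$, for some $c'\in(0,1)$ independent of $\theta$.

Times spaced $g+2$ apart are good independently. So the Dobrushin coefficient from $u$ to $u'$ is bounded by a stationary function $\psi(u,u')$ of the noise, with
$$
\|\psi(u,u')\|\le Ce^{-c(u'-u)} .
$$

The first derivative of $E_\theta[h_t\mid\mathcal F_u]$ is the sum (3). The second is a sum of conditional covariances with $\nabla^2\ell_{u'}$ and third cumulants with $\nabla\ell_{u'}$ and $\nabla\ell_{u''}$. Split each term at the largest gap between its time indices. It is then bounded by $\psi$ across that gap, times a fixed polynomial in the norms of nearby noise vectors. By Cauchy–Schwarz, these bounds have summable expectations.

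Both derivatives are thus bounded, uniformly in $\theta$ and $u\ge t$, by an integrable stationary function $\Psi_t$ of the noise. Since $\Gamma$ is smooth near $Eh_t$, the population statement follows.

The same bounds apply with a look-back $s'$. At $\theta^*$, introducing it changes the conditional expectation and its gradient by at most $Ce^{-cs'}$ in $L^1$. To see this, discard the terms of (3) before time $t-s'/2$. The two conditional laws of the remaining regimes differ in total variation by at most $\psi$ across the first half of the window.

For fixed $s'$, the truncated quantities are stationary and satisfy the ergodic theorem. Letting $s'$ grow shows that $\bar h(\theta^*)$ and $\nabla\bar h(\theta^*)$ differ from their population values by $o_P(1)$. This holds with the full past and with any diverging look-back. Finally, $T^{-1}\sum_t\Psi_t\to E\Psi_0$, which gives the sample bounds. ∎

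**Proof of Theorem 3.3.** Apply Proposition A.1 with $\lambda=1-z$ and tolerance $\varepsilon/2$. Then apply Proposition A.2 with tolerance $\min(\varepsilon,\kappa)/2$. This proves (a) for both $P$ and $P_q$. With $P$, it also gives $\|J_\infty\|_2\le\kappa/2$ for large $T$. By Lemma E.1, (b) holds with $r=\min\{r_0,\kappa/(2C)\}$. ∎

**Proof of Corollary 3.4.** Choose $\alpha<\alpha_1<1+R(w)$. By Theorems 3.2 and 3.3, there is a model satisfying (b) in which, for all large $T$, $J_w$ lies in the compact set
$$
\mathcal J=\{J:|J|\le1+R(w),\ J\text{ has spectral radius at least }\alpha_1\}.
$$
For $J\in\mathcal J$, split $V=V_+\oplus V_-$ into real invariant subspaces, with $V_+$ belonging to the eigenvalues of largest modulus. In suitable norms, $J$ expands $V_+$ by at least some $\alpha_2>\alpha$ and has norm below $\alpha_2$ on $V_-$. Every matrix close enough to $J$ therefore preserves the cone $\{\|v_-\|\le\|v_+\|\}$. On this cone it expands $\|v_+\|$ by at least $\alpha$. Finitely many such neighbourhoods cover $\mathcal J$.

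By Lemma E.1, $\nabla\widehat M_w$ is within $Cr+o_P(1)$ of $J_w$ throughout $\mathcal B(r)$. Take $r$ small. With probability tending to one, all averages of these derivatives lie in one of the finitely many neighbourhoods.

Suppose two starting values differ by a vector in the corresponding $V_+$, and both stay in $\mathcal B(r)$ for $\tau$ iterations. Their difference stays in the cone, and its $V_+$ component grows by at least $\alpha^\tau$. So they started within distance $Cr\alpha^{-\tau}$ of each other. Integrating over the translates of $V_+$ gives the volume bound. ∎
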